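# $L_1$-Regularized Distributed Optimization: The Exact Price of Inexact Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication-efficient methods for sparse learning let each machine solve its subproblem only to a relative accuracy $\Theta<1$. In the analysis of ProxCoCoA⁺, this costs a factor $1/(1-\Theta)$ in an $O(1/T)$ rate, whose constant is set by an artificial box around the iterates. We determine the rate when the box is replaced by the size of the solution, and find that the exponent changes. After $T$ rounds on $K$ machines, the worst-case error has order $\|\alpha^\star\|_1^2\,(K/T)^{\sqrt{1-\Theta}}$. The upper bound holds for all smooth losses and for randomized solvers. The lower bound is a Lasso problem with a 2-sparse solution. One scalar rescaling per machine improves the worst case to order $(K/T)\log(T/K)$, which is also tight. As a special case, gradient descent with relative gradient error $\delta$ has the exact rate $T^{-\sqrt{1-\delta^2}}$ on smooth convex functions.

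## 1 Introduction

We study distributed methods for
$$\min_{\alpha\in\mathbb R^n}\ f(A\alpha)+\lambda\|\alpha\|_1 ,$$
where $f$ is convex and $(1/\tau)$-smooth, and the columns of $A$ are split among $K$ machines.

The ProxCoCoA⁺ framework of Smith, Forte, Jordan and Jaggi [18, 19] gives each machine a local subproblem. Any solver may be used, provided that it achieves a fraction $1-\Theta$ of the possible decrease. The analysis confines every coordinate to $[-B,B]$, with $B=f(0)/\lambda$ for nonnegative $f$. After a logarithmic initial phase, it bounds the suboptimality by
$$O\!\left(\frac{B^2n^2}{\tau(1-\Theta)T}\right).\tag{1}$$

For a monotone solver the box affects neither the solution nor the iterates, so $B$ looks like an artifact of the proof. It also diverges as $\lambda\to0$, even when the solution stays bounded. For exact local solvers it is indeed unnecessary: the classical proximal gradient argument [4] gives $K\|\alpha^\star\|_1^2/(2\tau T)$. One would expect inexact solvers to satisfy the same bound up to a factor depending on $\Theta$.

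We show that this fails for every $\Theta>0$, and we find the correct bound.

### 1.1 Contributions

**A rate without bounded support.** We prove convergence at rate $T^{-\sqrt{1-\Theta}}$ with no bound on the domain or on the level sets. For $L_1$ problems the guarantee depends on $\lambda$ and $n$ only through $\|\alpha^\star\|_1$.

**A matching lower bound.** A Lasso instance attains this rate in both $T$ and $K$. Reaching a small error $\epsilon$ therefore takes, in the worst case, on the order of
$$K\left(\frac{\|\alpha^\star\|_1^2}{\tau\epsilon}\right)^{1/\sqrt{1-\Theta}}$$
rounds. The dependence on $\epsilon$ is $\epsilon^{-2}$ for $\Theta=3/4$ and $\epsilon^{-10}$ for $\Theta=0.99$.

**Recovering the $1/T$ rate.** A closed-form rescaling of the local weights restores $1/T$ up to one logarithm, and we prove that this logarithm is necessary. A vanishing smoothing term removes it. Thus smoothing, which the box was designed to avoid, gives a polynomial improvement when the error is measured against the size of the solution.

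## 2 Setup

Our general problem is
$$\min_{\alpha\in\mathbb R^n}\ \Big[\mathcal D(\alpha):=f(A\alpha)+g(\alpha)\Big],\qquad g(\alpha)=\sum_{i=1}^n g_i(\alpha_i).\tag{A}$$
The function $f:\mathbb R^d\to\mathbb R$ is convex and $(1/\tau)$-smooth. Each $g_i$ is closed, convex and finite at $0$. The columns of $A$ have norm at most $1$, and a minimizer $\alpha^\star$ is assumed to exist. We call (A) an *$L_1$ problem* if $g=\lambda\|\cdot\|_1$ with $\lambda>0$.

**Data partitioning.** Machine $k$ holds the columns indexed by $\mathcal P_k$. We write $\alpha_{[k]}$ for $\alpha$ with all entries outside $\mathcal P_k$ set to zero. The size of the solution is measured by
$$\rho:=\|\alpha^\star\|_1,\qquad R^2:=K\sum_{k=1}^K\|A\alpha^\star_{[k]}\|^2\le K\rho^2 .$$

## 3 The ProxCoCoA⁺ Framework

We use the default parameters of [18], namely $\gamma=1$ and $\sigma'=K$. The method starts at $\alpha^{(0)}=0$. Given the current point $\alpha$ and $w=\nabla f(A\alpha)$, machine $k$ approximately minimizes
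$$\mathcal G_k(\Delta):=\tfrac1Kf(A\alpha)+\langle w,A\Delta\rangle+\frac K{2\tau}\|A\Delta\|^2+\sum_{i\in\mathcal P_k}g_i(\alpha_i+\Delta_i)\tag{2}$$
over vectors $\Delta$ supported on $\mathcal P_k$. The $K$ updates are then added to $\alpha$.

**Assumption 1** (Quality $\Theta$ [13, 18]). In each round and on each machine, conditionally on the past, the update satisfies
$$\mathbb E\big[\mathcal G_k(\Delta)-\inf\mathcal G_k\big]\le\Theta\big(\mathcal G_k(0)-\inf\mathcal G_k\big).$$

In a statement about round $T$, this assumption concerns the first $T$ rounds. Throughout, $\Theta\in(0,1)$ and
$$p:=\sqrt{1-\Theta},\qquad \epsilon_t:=\mathcal D(\alpha^{(t)})-\mathcal D(\alpha^\star).$$
Positive constants $c_\Theta,C_\Theta$ depend only on $\Theta$.

**Interpretation.** Exact steps never increase the distance to a solution, measured in the seminorm of the subproblems. An inexact step can lower the objective while increasing this distance, which slows all later progress. The exponent $p$ results from this feedback.

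## 4 Convergence Analysis

All proofs are in the appendix.

### 4.1 General Local Solvers

**Theorem 1.** *Under Assumption 1, for all integers $N\ge1$ and $T\ge0$,*
$$\mathbb E\,\epsilon_T\le C_\Theta\Big(\epsilon_0+\frac{R^2}{\tau N}\Big)\Big(\frac N{N+T}\Big)^{p}.$$
*In particular, for every $L_1$ problem,*
$$\mathbb E\,\epsilon_T\le C_\Theta\,\frac{\rho^2}{\tau}\Big(\frac K{K+T}\Big)^{p}.$$

**Theorem 2.** *Let $T\ge K\ge2$ and $0<\lambda\le c_\Theta T^{-3/2}$. There is a Lasso problem, with $f(v)=\frac12\|v-b\|^2$, a balanced partition and a unique 2-sparse solution with $\rho=2$, and there is a deterministic local solver of quality $\Theta$, such that*
$$\epsilon_T\ge\frac{\Theta\,p(1-p)}{60}\,\rho^2\Big(\frac KT\Big)^{p}.$$
*The same lower bound holds at every convex combination of $\alpha^{(K)},\dots,\alpha^{(T)}$.*

Every duality gap dominates the suboptimality, so Theorem 2 also applies to primal-dual certificates. It extends to unit-norm columns and to sparse logistic regression (Remarks 1 and 2).

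In view of (1), the hard instance has to depend on $T$. Taking $T$ of order $\lambda^{-2/3}$ shows that a dimension-free bound of the form $C/T$ needs $C$ to grow polynomially in $1/\lambda$, even when $\rho$ and $\|b\|$ stay bounded.

The solver in Theorem 2 is built for the purpose. With a Huber loss, ordinary coordinate descent exhibits the same exponent.

**Theorem 3.** *For every $T\ge1$ there is an $L_1$ problem with a weighted Huber loss, $\tau=K=1$ and unit-norm columns, on which cyclic coordinate descent with one update per round has quality $\Theta$, and*
$$\epsilon_T>\frac{p(1-p)}4\,\frac{\rho^2}{(T+1)^p}.$$

**Corollary 4** (Relative gradient error). *Let $\delta\in(0,1)$, and let $h$ be convex and $L$-smooth with a minimizer $y^\star$. Let $y_{t+1}=y_t-\tilde\nabla_t/L$, where $\mathbb E\|\tilde\nabla_t-\nabla h(y_t)\|^2\le\delta^2\|\nabla h(y_t)\|^2$ conditionally on the past. For $T\ge 1$, the worst case of $\mathbb E\,h(y_T)-h(y^\star)$ over all dimensions is*
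$$L\|y_0-y^\star\|^2\;T^{-\sqrt{1-\delta^2}},$$
*up to factors depending only on $\delta$. Deterministic errors attain the lower bound.*

### 4.2 Rescaled Local Solvers

**Definition 1.** A local solver is *rescaled* if its new local weights $\alpha'_{[k]}$ cannot be improved by a scalar factor. That is, $r=1$ minimizes $\mathcal G_k(r\alpha'_{[k]}-\alpha_{[k]})$ over $r\ge0$.

This holds for a solver that minimizes (2) exactly over a working set and keeps all other weights at zero. It can also be imposed on any solver for an $L_1$ problem. With $v=A\alpha_{[k]}$ and $v'=A\alpha'_{[k]}$, multiply the solver's output by
$$r=\frac{\big[\langle v-\frac\tau Kw,\,v'\rangle-\frac{\tau\lambda}K\|\alpha'_{[k]}\|_1\big]_+}{\|v'\|^2},$$
taking $r=0$ if $v'=0$. This step needs no communication and cannot worsen the quality.

**Theorem 5.**

*(a) For every $L_1$ problem and every rescaled solver of quality $\Theta$,*
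$$\mathbb E\,\epsilon_T\le\frac{K\rho^2\,\big(2+\log(1+T/K)\big)}{2\tau(1-\Theta)(K+T)}.$$

*(b) There is an absolute constant $c>0$ such that, whenever $T\ge4K$, some $L_1$ problem with $\tau=1$ and some rescaled solver of quality $\Theta$ satisfy*
$$\epsilon_T> c\,\Theta\,\rho^2\,\frac KT\log\frac TK .$$
*This solver ignores one fixed feature and is exact on all the others.*

### 4.3 Vanishing Smoothing

A standard continuation argument (compare [1]) removes the logarithm. The modified subproblem is again a Lasso problem on the local columns, so existing solvers still apply.

**Proposition 6.** *For an $L_1$ problem, add the term $\frac{\mu_tK}{2\tau}\|A(\alpha_{[k]}+\Delta)\|^2$ to (2) in round $t$, where $\mu_t=2/(2+(1-\Theta)t)$. If the solver has quality $\Theta$ on these subproblems, then*
$$\mathbb E\,\epsilon_T\le\frac{4K\rho^2}{\tau\,(4+(1-\Theta)T)}.$$

## 5 Related Work

**Multiplicative subproblem accuracy.** The $O(1/T)$ analyses under Assumption 1 use bounded support [13, 18, 19], a device developed further in [6], or the radius of a level set [10, 12]. Theorem 1 needs neither. Theorem 2 shows that such a radius cannot be replaced by the distance to the solution.

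**Other error criteria.** Rates in terms of the initial distance are known for additive errors that decrease quickly enough [17], including for an accelerated distributed method [14]. Hybrid proximal methods tolerate a constant relative error by adding a correction step based on an approximate subgradient [20, 2]. The need for that step, as regards convergence of the iterates, is studied in [8]. Assumption 1 controls only function values and supplies no such correction.

**Relatively inexact gradients.** Tight linear rates are known under strong convexity [5]. For smooth convex functions, Vernimmen and Glineur [22] bound the gradient norm in terms of the initial objective gap, and Zhao [23] gives an explicit extremal function for one step. We know of no earlier determination of the objective rate in terms of the initial distance, which is the content of Corollary 4.

**Greedy approximation.** The closest precedent for our mechanism is matching pursuit. There, growth of a norm of the residual degrades the exponent of convergence by an amount that depends on a weakness parameter [21]. Klusowski and Siegel [11] obtained the sharp exponent for the pure greedy algorithm. The idea of repairing a greedy method by rescaling its iterate is due to Petrova [16]; see also [7]. Theorem 5 adapts that idea to arbitrary local solvers.

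# Appendix

## A Definitions and Basic Inequalities

Multiplying $f$ and $g$ by $\tau$ multiplies the objective and all subproblems by $\tau$. We may therefore assume $\tau=1$.

Write $w(\alpha)=\nabla f(A\alpha)$ and $\epsilon(\alpha)=\mathcal D(\alpha)-\mathcal D(\alpha^\star)$. Define two linear maps into $(\mathbb R^d)^K$:
$$J\alpha=\sqrt K\,(A\alpha_{[1]},\dots,A\alpha_{[K]}),\qquad Pw=(w,\dots,w)/\sqrt K .$$
They satisfy $\|Pw\|=\|w\|$, $\langle Pw,J\alpha\rangle=\langle w,A\alpha\rangle$ and $\|J\alpha^\star\|=R$. Put
$$\ell_\alpha(u)=f(A\alpha)+\langle w(\alpha),A(u-\alpha)\rangle+g(u),$$
$$q_\alpha(u)=\ell_\alpha(u)+\tfrac12\|J(u-\alpha)\|^2,\qquad Q(\alpha)=\mathcal D(\alpha)-\inf q_\alpha .$$
The function $q_\alpha$ is the sum of the $K$ subproblems. With $\mathbb E_t$ denoting expectation given the past, Assumption 1 gives
$$\mathbb E_t\,q_{\alpha^{(t)}}(\alpha^{(t+1)})\le\mathcal D(\alpha^{(t)})-p^2Q(\alpha^{(t)}).\tag{3}$$

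Every convex 1-smooth $f$ satisfies [15, Theorem 2.1.5]
$$f(v')\ge f(v)+\langle\nabla f(v),v'-v\rangle+\tfrac12\|\nabla f(v')-\nabla f(v)\|^2.$$
Apply this in both directions. For $\alpha,u\in\operatorname{dom}g$ and $\omega=w(u)-w(\alpha)$, we get
$$\tfrac12\|\omega\|^2\le\mathcal D(u)-\ell_\alpha(u)\le\langle\omega,A(u-\alpha)\rangle-\tfrac12\|\omega\|^2.\tag{4}$$

We measure distances in the variable
$$z(\alpha):=J(\alpha-\alpha^\star)-P\big(w(\alpha)-w(\alpha^\star)\big).$$
Expanding the square gives
$$\|z(u)-z(\alpha)\|^2=\|J(u-\alpha)\|^2-2\langle\omega,A(u-\alpha)\rangle+\|\omega\|^2.$$
Hence (4) implies
$$q_\alpha(u)\ge\mathcal D(u)+\tfrac12\|z(u)-z(\alpha)\|^2,\qquad\|z(0)\|\le R.\tag{5}$$
Writing $z_t=z(\alpha^{(t)})$ and combining (3) with (5),
$$\mathbb E_t\Big[\epsilon_{t+1}+\tfrac12\|z_{t+1}-z_t\|^2\Big]\le\epsilon_t-p^2Q(\alpha^{(t)}).\tag{6}$$

For an $L_1$ problem, optimality of $\alpha^\star$ along its own ray gives $\langle w(\alpha^\star),A\alpha^\star\rangle+\lambda\rho=0$. By smoothness,
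$$\epsilon_0=f(0)-f(A\alpha^\star)+\langle w(\alpha^\star),A\alpha^\star\rangle\le\tfrac12\|A\alpha^\star\|^2\le\tfrac12\rho^2.\tag{7}$$

## B Convergence Proofs

### B.1 A Convex Surrogate

The objective need not be convex in the variable $z$, so we convexify it. Let $\mathcal C$ be the closed convex hull of $\{(z(u),\epsilon(u)):u\in\operatorname{dom}g\}$. For $m>0$ define
$$E_m(z)=\min_{(\bar z,\bar\epsilon)\in\mathcal C}\ \bar\epsilon+\frac{\|\bar z-z\|^2}{2m}.$$
This is the Moreau envelope of the closed convex function $\bar z\mapsto\min\{\bar\epsilon:(\bar z,\bar\epsilon)\in\mathcal C\}$. It is therefore convex and differentiable, with gradient $(z-\bar z)/m$, where $\bar z$ is the minimizer [9; 3, Chapter 12]. Moreover $E_m\ge0$ and $E_m(0)=0$.

**Lemma 7.** *Let $\alpha\in\operatorname{dom}g$. Put $z=z(\alpha)$, $\epsilon=\epsilon(\alpha)$, $U=\epsilon-E_m(z)$ and $G=\nabla E_m(z)$. Then:*

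*(i) $\frac m2\|G\|^2\le U\le\epsilon$, and $\epsilon-U\le\langle G,z\rangle$.*

*(ii) $\epsilon-E_{m'}(z)\le\frac{m'}mU$ for every $m'\ge m$.*

*(iii) $U\le(m+1)\,Q(\alpha)$.*

*Proof.* (i) The point $(z,\epsilon)$ is feasible in the definition of $E_m(z)$. By strong convexity in $\bar z$, its value exceeds the minimum by at least $\|z-\bar z\|^2/(2m)=\frac m2\|G\|^2$. The other two inequalities say that $0\le E_m(z)\le\langle G,z\rangle$. They follow from nonnegativity, convexity and $E_m(0)=0$.

(ii) Move from $(z,\epsilon)$ a fraction $m/m'$ of the way to the minimizer for $m'$. The resulting point of $\mathcal C$ shows that $E_m(z)\le\epsilon-\frac m{m'}\big(\epsilon-E_{m'}(z)\big)$.

(iii) Take a finite convex combination $(\bar z,\bar\epsilon)=\sum_i\pi_i\,(z(u_i),\epsilon(u_i))$. Set $\bar u=\sum_i\pi_iu_i$ and $\omega=\sum_i\pi_iw(u_i)-w(\alpha)$. Then $J(\bar u-\alpha)=\bar z-z+P\omega$. Convexity of $\ell_\alpha$, the left side of (4) and Jensen's inequality give
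$$\ell_\alpha(\bar u)-\mathcal D(\alpha^\star)\le\bar\epsilon-\tfrac12\|\omega\|^2 .$$
Evaluating $q_\alpha$ at $\alpha+(\bar u-\alpha)/(m+1)$ now yields
$$(m+1)Q(\alpha)\ge\epsilon-\bar\epsilon+\tfrac12\|\omega\|^2-\frac{\|\bar z-z+P\omega\|^2}{2(m+1)}\ge\epsilon-\bar\epsilon-\frac{\|\bar z-z\|^2}{2m}.$$
The last step uses $\|a+b\|^2/(m+1)\le\|a\|^2/m+\|b\|^2$. Take the supremum over $(\bar z,\bar\epsilon)$. ∎

### B.2 Proof of Theorem 1

Let $c=7/p^2$ and define
$$m_t=\sqrt t,\qquad\beta_t=p\Big(1-\frac c{\sqrt t}\Big),\qquad\nu_t=\frac{\beta_t}{1-\beta_t},\qquad\kappa_t=\nu_{t-1}\frac{m_{t-1}}{m_t}.$$
Since $\nu_t-\nu_{t-1}=O(t^{-3/2})$, there is an integer $t_*$, depending only on $\Theta$, such that $\beta_{t-1}>0$ and $0\le\nu_t-\nu_{t-1}\le1/t$ for all $t\ge t_*$.

Renumber the rounds so that the starting point has index $t_0=t_*N$. The symbol $\epsilon_0$ continues to denote the initial error. Our potential is
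$$W_t=\epsilon_t+\kappa_tU_t+\frac{\|z_t\|^2}{2t},\qquad U_t=\epsilon_t-E_{m_t}(z_t)\ge0 .$$

**One round.** Fix $t\ge t_0$ and drop the index $t$ from $\epsilon,U,m,\beta,\nu$. Put
$$G=\nabla E_m(z_t),\qquad \xi=z_t/t,\qquad \zeta=z_{t+1}-z_t,\qquad \eta=\zeta-\xi.$$
Lemma 7(ii) and convexity of $E_m$ give
$$\kappa_{t+1}U_{t+1}\le\nu\big(\epsilon_{t+1}-E_m(z_{t+1})\big)\le\nu\big(U+\epsilon_{t+1}-\epsilon-\langle G,\zeta\rangle\big).$$
Since $z_{t+1}=(t+1)\xi+\eta$, we also have
$$\frac{\|z_{t+1}\|^2}{2(t+1)}=\frac{t+1}2\|\xi\|^2+\langle\xi,\eta\rangle+\frac{\|\eta\|^2}{2(t+1)}.$$
In the resulting bound on $W_{t+1}$, the difference $\epsilon_{t+1}-\epsilon$ has coefficient $1+\nu$. We bound its expectation by (6) and Lemma 7(iii), and substitute $\zeta=\xi+\eta$. This gives
$$\mathbb E_tW_{t+1}\le\epsilon+\frac t2\|\xi\|^2+\Big(\nu-\frac{(1+\nu)p^2}{m+1}\Big)U+\mathbb E_tZ,$$
where
$$Z=-\frac\nu2\|\xi\|^2-\nu\langle G,\xi\rangle-\nu\langle\xi+G,\eta\rangle-\frac12\Big(1+\nu-\frac1{t+1}\Big)\|\eta\|^2 .$$

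We have $1+\nu-\frac1{t+1}\ge(1+\nu)\frac t{t+1}$ and $\nu/(1+\nu)=\beta$. Maximizing over $\eta$, the last two terms of $Z$ sum to at most $\frac{\nu\beta}2(1+\frac1t)\|\xi+G\|^2$. Now use $\nu(1-\beta)=\beta$, and bound $\frac12\|\xi+G\|^2\le\|\xi\|^2+\|G\|^2$ in the term of order $1/t$:
$$Z\le-\frac\beta2\|\xi\|^2-\beta\langle G,\xi\rangle+\frac{\nu\beta}2\Big(1+\frac2t\Big)\|G\|^2+\frac{\nu\beta}t\|\xi\|^2 .$$
Lemma 7(i) gives $\langle G,\xi\rangle\ge(\epsilon-U)/t$ and $\frac12\|G\|^2\le U/m$. Therefore
$$\mathbb E_tW_{t+1}\le\Big(1-\frac\beta t\Big)\Big(\epsilon+\frac t2\|\xi\|^2\Big)+\frac{\nu\beta}t\|\xi\|^2+\Gamma U,\tag{8}$$
where
$$\Gamma=\nu+\frac\beta t+(1+\nu)\left(\frac{\beta^2(1+2/t)}m-\frac{p^2}{m+1}\right).$$

**The coefficient of $U$.** We have $\beta^2(1+2/t)\le p^2\big(1-\frac{c-2}m\big)$ and $\frac1{m+1}\ge\frac1m\big(1-\frac1m\big)$. The last bracket in $\Gamma$ is thus at most $-p^2(c-3)/t\le-4/t$. Hence
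$$\Gamma\le\nu-\frac{3+4\nu}t .$$
On the other hand,
$$\Big(1-\frac\beta t\Big)\kappa_t\ge\Big(1-\frac1t\Big)^2\nu_{t-1}\ge\nu-\frac{1+2\nu}t\ge\Gamma .$$
Inserting this in (8), and using $\|\xi\|^2\le2W_t/t$, we obtain
$$\mathbb E_tW_{t+1}\le\Big(1-\frac{\beta_t}t+\frac{2\nu_t}{t^2}\Big)W_t\le\exp\Big(-\frac pt+C_\Theta t^{-3/2}\Big)W_t .$$

**Conclusion.** The terms $t^{-3/2}$ are summable, so
$$\mathbb E\,W_{t_0+T}\le C_\Theta\Big(\frac{t_0}{t_0+T}\Big)^pW_{t_0}.$$
By Lemma 7(i) and (5), $W_{t_0}\le\epsilon_0/(1-p)+R^2/(2N)$. Since $W_t\ge\epsilon_t$ and $\frac{t_0}{t_0+T}\le t_*\frac N{N+T}$, the first claim follows. For the second, take $N=K$ and use (7) and $R^2\le K\rho^2$. ∎

### B.3 Proof of Theorem 5(a)

Write $\alpha=\alpha^{(t)}$, $\alpha'=\alpha^{(t+1)}$ and
$$\phi(u)=\langle w(\alpha),Au\rangle+\lambda\|u\|_1.$$
Then $\ell_\alpha=\ell_\alpha(0)+\phi$, and $\phi$ is positively homogeneous and subadditive.

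Differentiating at $r=1$ in Definition 1 and summing over the machines gives $\phi(\alpha')=-\langle J(\alpha'-\alpha),J\alpha'\rangle$. Hence
$$\mathcal D(\alpha')\le q_\alpha(\alpha')=\ell_\alpha(0)+\tfrac12\|J\alpha\|^2-\tfrac12\|J\alpha'\|^2 .$$
By (4), $\mathcal D(\alpha^\star)\ge\ell_\alpha(0)+\phi(\alpha^\star)$.

For $r>0$, subadditivity gives $q_\alpha(\alpha+r\alpha^\star)\le\mathcal D(\alpha)+r\phi(\alpha^\star)+r^2R^2/2$. Thus $-\phi(\alpha^\star)\le Q(\alpha)/r+rR^2/2$. Choosing $1/r=p^2(K+t)$ and combining these bounds,
$$\epsilon_{t+1}+\tfrac12\|J\alpha'\|^2\le\tfrac12\|J\alpha\|^2+(K+t)\,p^2Q(\alpha)+\frac{R^2}{2p^2(K+t)} .$$

By (6), $p^2Q(\alpha)\le\epsilon_t-\mathbb E_t\epsilon_{t+1}$. So the expectation of $(K+t)\epsilon_t+\frac12\|J\alpha^{(t)}\|^2$ grows by at most $R^2/(2p^2(K+t))$ in round $t$. Sum over $t<T$ and use (7), $R^2\le K\rho^2$ and $\sum_{t<T}\frac1{K+t}\le1+\log(1+T/K)$. ∎

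### B.4 Proof of Proposition 6

Put $\Phi_t=\epsilon_t+\frac{\mu_t}2\|J\alpha^{(t)}\|^2$, $M=4+p^2t$ and $r=\mu_t/(1+\mu_t)=2/M$.

The modified subproblems sum to $q_\alpha(u)+\frac{\mu_t}2\|Ju\|^2$, where $\alpha=\alpha^{(t)}$. At $u=(1-r)\alpha+r\alpha^\star$, this sum exceeds $\mathcal D(\alpha^\star)$ by at most
$$(1-r)\Phi_t+\frac{r\mu_t}2R^2+\frac r2\big(r-\mu_t(1-r)\big)\|J(\alpha-\alpha^\star)\|^2 .$$
The last term vanishes. Since $\mu_{t+1}\le\mu_t\le2r$, the quality assumption and (5) give
$$\mathbb E_t\Phi_{t+1}\le\Big(1-\frac{2p^2}M\Big)\Phi_t+\frac{4p^2K\rho^2}{M^2}.$$
The bound $\mathbb E\,\Phi_t\le4K\rho^2/M$ holds at $t=0$ by (7). It passes to $t+1$ because $(M-p^2)/M^2\le1/(M+p^2)$. ∎

## C Proofs of the Lower Bounds

### C.1 A Slow Sequence for a Weighted $L_1$-Norm

Each step of the following sequence sets one coordinate to zero. The weighted $L_1$-norm decreases while the Euclidean norm increases.

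**Lemma 8.** *Let $N\ge1$ and $H\ge0$ be integers, and let $\psi_0>0$. There are weights $c_0,\dots,c_{H+2}>0$ and nonnegative vectors $x_0,\dots,x_H\in\mathbb R^{H+3}$, with $x_t$ supported on $\{j:j>t\}$, such that the following holds. Define*
$$\Psi(x)=\sum_jc_j|x(j)|,\qquad s_t=\sum_{j>t}c_je_j,\qquad\Delta_t=x_{t+1}-x_t .$$

*(a) For $t<H$, $\ \Psi(x_t)-\Psi(x_{t+1})=-\langle s_t,\Delta_t\rangle=\|\Delta_t\|^2=p^2\|s_t\|^2$.*

*(b) $\Psi(x_0)=\psi_0$ and $\Psi(x_t)\ge\psi_0\big(\frac N{N+t}\big)^p$.*

*(c) $\|x_0\|^2=\frac{2p(N+1)}{1-p}\psi_0$ and $\|s_0\|^2=c_0^2=\frac{\psi_0}{p(N+1)}$.*

*(d) $c_j^2\ge\frac{(1-p)\psi_0}{4(N+H)^3}$ for every $j$.*

*Proof.* Starting from $\sigma_0=N+1$, define the scalars
$$\sigma_{t+1}=\sigma_t+1+\frac{1+p}{2(\sigma_t-p)},\qquad\psi_{t+1}=\Big(1-\frac p{\sigma_t}\Big)\psi_t,$$
$$S_t=\frac{\psi_t}{p\sigma_t},\qquad X_t=\frac{2p\sigma_t\psi_t}{1-p},\qquad k_t=\frac{1-p}{\sigma_t}.$$
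They satisfy
$$k_tX_t=2p\psi_t,\quad k_t\psi_t=p(1-p)S_t,\quad\psi_{t+1}=\psi_t-p^2S_t,\quad X_{t+1}=X_t+2p\psi_t+p^2S_t.\tag{9}$$
The first three identities are immediate. The fourth follows from
$$\sigma_{t+1}\psi_{t+1}=\psi_t\Big(\sigma_t+1-p+\frac{1-p}{2\sigma_t}\Big).$$

The sequence $S_t$ is strictly decreasing. Set
$$c_0^2=S_0,\qquad c_j^2=S_{j-1}-S_j\ \ (1\le j\le H),\qquad c_{H+1}^2=\tfrac{1-p}2S_H,\qquad c_{H+2}^2=\tfrac{1+p}2S_H .$$
Then $\|s_t\|^2=S_t$ for $0\le t\le H$. Define the vectors backwards:
$$x_H=\sqrt{X_H}\,e_{H+1},\qquad x_t=\frac{x_{t+1}+p\,s_t}{1+k_t}.$$
They are nonnegative and have the stated supports. In particular $\Psi(x_t)=\langle s_t,x_t\rangle$ and $\Psi(x_{t+1})=\langle s_t,x_{t+1}\rangle$.

We claim that $\Psi(x_t)=\psi_t$ and $\|x_t\|^2=X_t$. For $t=H$ this holds because $\frac{1-p}2X_HS_H=\psi_H^2$. If it holds for $t+1$, then (9) gives
$$(1+k_t)\Psi(x_t)=\psi_{t+1}+pS_t=(1+k_t)\psi_t$$
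and
$$(1+k_t)^2\|x_t\|^2=X_{t+1}+2p\psi_{t+1}+p^2S_t=X_t+4p\psi_t+2p^2(1-p)S_t=(1+k_t)^2X_t .$$
This proves the claim, and with it (c).

For (a), we have $-\langle s_t,\Delta_t\rangle=\psi_t-\psi_{t+1}=p^2S_t$. Also $\Delta_t=k_tx_t-ps_t$, so
$$\|\Delta_t\|^2=k_t(k_tX_t-2p\psi_t)+p^2S_t=p^2S_t.$$

For (b), use $\sigma_t\ge N+1+t$ and $1-pu\ge(1-u)^p$ on $[0,1]$. These give $\psi_{t+1}/\psi_t\ge\big(\frac{N+t}{N+t+1}\big)^p$.

For (d), note that $\sigma_t\le N+1+2t\le2(N+H)$ and $\psi_t\ge\psi_0/(N+H)$ for $t\le H$. The claim follows from $S_t-S_{t+1}\ge pS_t/\sigma_t=\psi_t/\sigma_t^2$ and $S_t\ge\psi_t/\sigma_t$. ∎

### C.2 Proof of Theorem 2

Apply Lemma 8 with $N=K$, $H=T-K$ and $\psi_0=\Theta p(1-p)/30$. By (d), we can choose $c_\Theta$ so that $\lambda\le\min_jc_j$.

**The instance.** Let $a_1,a_2,e_0,\dots,e_{H+2}$ be distinct coordinate vectors, and let $b=(1+\lambda)(a_1+a_2)$. Machine $k\in\{1,2\}$ holds the *signal column* $a_k$ and the *nuisance columns*
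$$\frac\lambda{\sqrt K\,c_j}\,e_j,\qquad0\le j\le H+2 .$$
Every other machine holds equally many new coordinate vectors. It solves its subproblem exactly, so its weights remain zero.

All columns have norm at most $1$. The unique solution puts weight $1$ on each signal column and $0$ elsewhere.

We say that the nuisance weights are in *state* $x$ if they equal $c_jx(j)/\lambda$ on machine 1 and the negatives of these on machine 2. Their contributions to $A\alpha$ then cancel, so $w$ vanishes on the rows $e_j$.

On each of the two machines, the subproblem splits into a signal part and a nuisance part. As a function of the new state $x'$, the nuisance part is
$$\Psi(x')+\tfrac12\|x'-x\|^2 .\tag{10}$$
If $s\in\partial\Psi(x)$, the minimum of (10) is at least $\Psi(x)-\frac12\|s\|^2$.

Our solver always minimizes the signal part exactly. After $t$ rounds the signal weight is $1-(1-1/K)^t$, and the next round decreases the signal part by $(1-1/K)^{2t}/(2K)$. For $t<K$ this decrease is at least $1/(15K)$.

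**Rounds $0\le t<K$.** The solver moves the state from $\frac tKx_0$ to $\frac{t+1}Kx_0$. The vector $s_0$ is a subgradient of $\Psi$ at $\frac tKx_0$. By Lemma 8(c), the new state exceeds the minimum of (10) by at most
$$\frac{\psi_0}K+\frac{\|x_0\|^2}{2K^2}+\frac{\|s_0\|^2}2\le\frac{\psi_0}K\Big(1+\frac{2p}{1-p}+\frac1{2p}\Big)\le\frac{2\psi_0}{p(1-p)K}=\frac\Theta{15K}.$$
The total available decrease is at least $1/(15K)$, so the update has quality $\Theta$.

**Rounds $K+t$, for $0\le t<H$.** The solver moves the state from $x_t$ to $x_{t+1}$. By Lemma 8(a), this decreases (10) by $p^2\|s_t\|^2/2$. Since $s_t\in\partial\Psi(x_t)$, the best possible decrease is at most $\|s_t\|^2/2$. Both parts of the subproblem thus achieve at least a fraction $p^2=1-\Theta$ of their possible decrease, and the update has quality $\Theta$.

**The error.** In state $x$ the suboptimality is at least $2\Psi(x)$. By Lemma 8(b), $\epsilon_T\ge2\psi_0(K/T)^p$. This is the claimed bound because $\rho=2$.

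Finally, $\Psi$ is linear on the nonnegative orthant and $\Psi(x_t)\ge\Psi(x_H)$. The bound therefore holds at all convex combinations of $\alpha^{(K)},\dots,\alpha^{(T)}$. ∎

**Remark 1** (Unit-norm columns). Replace each nuisance column $re_j$ by the two columns $re_j\pm\sqrt{1-r^2}\,e'$, where $e'$ is a new coordinate vector, and split its weight equally between them. An unequal split cannot lower the penalty or the quadratic term. So the optimal values of the problem and of every subproblem are unchanged. The other machines are padded to keep the partition balanced.

**Remark 2** (Logistic regression). Replace each signal row by three examples with labels $+,+,-$, scaling the entries by $1/\sqrt3$. Replace every other row by two examples with opposite labels, scaling by $1/\sqrt2$. The gradient along each nuisance column still vanishes, so (10) is unchanged.

For $\lambda\le1/(4\sqrt3)$, the penalized signal objective has initial slope at most $-1/(4\sqrt3)$, and its minimizer lies in $(0,\sqrt3\log2]$. By smoothness, each round retains at least a fraction $1-1/K$ of this slope. The proof therefore applies with $\psi_0$ divided by $48$.

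### C.3 Passing to a Positive Penalty

The remaining two examples are easiest to describe at $\lambda=0$. In both, only machine 1 is active. Any other machines hold coordinate vectors on which $f$ does not depend.

**Lemma 9.** *Let $f\ge0$ and $f(A\alpha^\circ)=0$ for some $\alpha^\circ$. Suppose that in each round machine 1 minimizes (2) exactly over a prescribed set of coordinates whose columns are orthonormal. Suppose that, for $\lambda=0$, each of the first $T$ rounds decreases (2) by strictly more than $(1-\Theta)\|w\|^2/(2K)$. Let $F$ be the resulting value of $f(A\alpha^{(T)})$.*

*Then for all sufficiently small $\lambda>0$, the solver has quality $\Theta$ and $\rho\le\|\alpha^\circ\|_1$. Moreover, $\epsilon_T\to F$ as $\lambda\to0$.*

*Proof.* Each update is a soft-thresholding step, so the first $T$ iterates are continuous in $\lambda$. The best possible decrease of (2) is at most $\|w\|^2/(2K)+\lambda\|\alpha\|_1$. The strict inequalities therefore give quality $\Theta$ for small $\lambda$. The other claims follow from $\lambda\rho\le\mathcal D(\alpha^\star)\le\lambda\|\alpha^\circ\|_1$. ∎

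### C.4 Proofs of Theorem 3 and Corollary 4

Apply Lemma 8 with $N=1$ and $H=T$. Let $h$ be the weighted Huber function with $h(0)=0$ whose $j$-th partial derivative is $y(j)$ clipped to $[-c_j,c_j]$. It is convex, nonnegative and 1-smooth.

Set $y_t=x_t+s_t+c_te_t$. The $j$-th coordinate of $y_t$ is zero for $j<t$ and at least $c_j$ for $j\ge t$. Hence
$$\nabla h(y_t)=s_t+c_te_t,\qquad h(y_t)>\Psi(x_t).$$
The step $d_t=y_{t+1}-y_t$ equals $\Delta_t-c_te_t$, so $d_t+\nabla h(y_t)=\Delta_t+s_t$. This last vector is orthogonal to $e_t$. Lemma 8(a) now gives
$$\langle d_t,\,d_t+\nabla h(y_t)\rangle=0,\qquad\|d_t+\nabla h(y_t)\|^2=\Theta\|s_t\|^2<\Theta\|\nabla h(y_t)\|^2.\tag{11}$$
By Lemma 8(c),
$$\|y_0\|^2=\psi_0\Big(\frac{4p}{1-p}+2+\frac1p\Big)\le\frac{4\psi_0}{p(1-p)}.$$
Together with Lemma 8(b), this yields
$$h(y_T)>\frac{p(1-p)}4\,\frac{\|y_0\|^2}{(T+1)^p}.\tag{12}$$

*Proof of Corollary 4.* Take $\Theta=\delta^2$. Then (11) and (12) give the lower bound for $L=1$, and scaling gives it in general.

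For the upper bound, take $K=1$, $A=I$, $g=0$, $f(v)=h(y_0+v)$ and $\tau=1/L$. Assumption 1 is then exactly the relative error condition. Apply Theorem 1 with $N=1$, using $R=\|y_0-y^\star\|$ and $\epsilon_0\le LR^2/2$. ∎

*Proof of Theorem 3.* Let $f(v)=h(y_0+v)$, and let the columns of $A$ be, in this order,
$$\frac{d_0}{\|d_0\|},\ \dots,\ \frac{d_{T-1}}{\|d_{T-1}\|},\ -\frac{y_0}{\|y_0\|}.$$
First let $\lambda=0$, and suppose that $A\alpha^{(t)}=y_t-y_0$. By (11), the next coordinate update assigns weight $-\langle\nabla h(y_t),d_t\rangle/\|d_t\|=\|d_t\|$ to its column. Thus $A\alpha^{(t+1)}=y_{t+1}-y_0$.

Again by (11), the subproblem decreases by
$$\tfrac12\|d_t\|^2=\tfrac12\|\nabla h(y_t)\|^2-\tfrac12\|d_t+\nabla h(y_t)\|^2>\tfrac{1-\Theta}2\|\nabla h(y_t)\|^2.$$
Let $\alpha^\circ$ put weight $\|y_0\|$ on the last column. Lemma 9 and (12) complete the proof. ∎

### C.5 Proof of Theorem 5(b)

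Let $\omega_j=2^{-j}$ for $5\le j\le\lceil\log_2(64T/K)\rceil$, and let $\rho_0=1536/\sqrt\Theta$. Take $A=I$. Machine 1 holds a variable $u$ and, for each $j$, two scalar variables $x_j,y_j$. With $a=1-u/\rho_0$, define
$$f=\sum_j\frac{\omega_j}2\Big[(a-x_j-y_j)_+^2+(2a-x_j)^2\Big]+\frac K{4T}\sum_jy_j^2 .$$
This function is convex and nonnegative, and its smoothness constant is at most $8\sum_j\omega_j+K/(2T)\le1$. It vanishes at the point $\alpha^\circ$ with $u=\rho_0$ and all other variables zero.

The solver keeps $u=0$ and minimizes (2) exactly over the other variables. It is therefore rescaled. For $\lambda=0$, its updates are
$$x_j\leftarrow x_j+\frac{\omega_j}K\big[(1-x_j-y_j)_++2-x_j\big],\qquad y_j\leftarrow\Big(1-\frac1{2T}\Big)y_j+\frac{\omega_j}K(1-x_j-y_j)_+ .$$
By induction, $y_j\ge0$ and $0\le x_j\le2$, so $(1-x_j-y_j)_+\le2-x_j$. After $t$ rounds we thus have
$$2(1-2\omega_j/K)^t\le2-x_j\le2(1-\omega_j/K)^t.\tag{13}$$

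**Quality.** Fix $t<T$ and put $\theta=1+t/K$. By (13),
$$|\partial_uf|\le\frac6{\rho_0}\sum_j\omega_je^{-\omega_jt/K}\le\frac{12}{\rho_0}\int_0^1e^{-\omega t/K}\,d\omega\le\frac{24}{\rho_0\theta}=\frac{\sqrt\Theta}{64\,\theta}.$$
Some index $j$ in our range satisfies $\frac1{64\theta}<\omega_j\le\frac1{32\theta}$. For this index, (13) gives $2-x_j\ge1$, so $|\partial_{x_j}f|>\frac1{64\theta}$. Hence $|\partial_uf|^2<\Theta\|\nabla f\|^2$.

The subproblem decreases by $(\|\nabla f\|^2-|\partial_uf|^2)/(2K)$. This verifies the hypothesis of Lemma 9.

**The error.** The sum $x_j+y_j$ grows by at most $4\omega_j/K$ per round. It is therefore at most $1/2$ during the first $K/(8\omega_j)$ rounds, and each of these rounds contributes at least $\omega_j/(2K)$ to $y_j$. If $K/(8\omega_j)\le T$, then after $T$ rounds
$$y_j\ge\frac1{16}\Big(1-\frac1{2T}\Big)^T\ge\frac1{32}.$$
There are $\lfloor\log_2(T/K)\rfloor-1\ge\frac13\log_2(T/K)$ such indices. Consequently
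$$F\ge\frac K{12288\,T}\log_2\frac TK .$$
For small $\lambda>0$, Lemma 9 gives $\epsilon_T>F/2$ and $\Theta\rho^2\le\Theta\rho_0^2=1536^2$. This proves the claim. ∎
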